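\documentclass[10pt,letterpaper,twocolumn,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\In}{\mathrm{In}}

\begin{document}
\title{Truthful Spectrum Auctions Beyond $1-1/e$\\ for Point Requests in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun et al.\ (2013) studied auctions in which channels with different interference radii and license areas are reused in space and time, and proposed mechanisms with ratio $1-1/e$. We show that this ratio can be exceeded in their Point model, where each buyer requests a fixed time interval at a publicly known point of the plane. For any number of channels, any radii and any license areas, we give a polynomial-time mechanism that is truthful in expectation, in both value and time, and whose expected social efficiency is at least $1-1/e+10^{-35}$ times the optimum. With public intervals and independent regular values, a variant obtains the same fraction of the optimal revenue. The gain is tiny, but it is independent of every parameter of the market. We obtain larger efficiency ratios in two restricted markets. Without spatial reuse, we reach $0.64$ in expected polynomial time. When the number of channels available locally and the ratio of their radii are bounded, a deterministic truthful mechanism reaches $1-\varepsilon$. Neither bound can be dropped from this last result unless $\mathrm{P}=\mathrm{NP}$.
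\end{abstract}

\section{Introduction}\label{sec:intro}
A primary user who leases idle spectrum can sell one channel to many buyers, provided that they are far apart or transmit at different times. An auction for such a market has to solve a hard packing problem. It also has to give buyers a reason to report their needs honestly, and most approximation algorithms fail to do so.

Sun et al.~\cite{sun} formulated this problem for channels with individual interference radii and license areas. Their main result is the ratio $1-1/e$ for social efficiency or revenue. They state it for a deterministic rule MDCA, whose payments they do not compute in polynomial time, and for a polynomial-time mechanism CATE that is truthful in expectation. Their ratio is measured against an integer program that excludes some conflict-free allocations (see Section~\ref{sec:prelim}). Against the true optimum, the best guarantee we know of is $1-1/e-\varepsilon$. It follows by combining geometric shifting~\cite{hm}, rounding for separable assignment~\cite{fgms}, and the method of Lavi and Swamy~\cite{ls}. For general separable assignment, $1-1/e$ is best possible under a standard complexity assumption~\cite{fgms}, so an improvement has to use the structure of interference.

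In this paper we pass $1-1/e$ in the whole Point model of~\cite{sun} (Theorem~\ref{thm:main}). Following Feige and Vondr\'ak~\cite{fv}, we let a channel draw two random schedules and move requests from the second into the first. The difficulty is that one long request can displace arbitrarily many short ones, with arbitrary values. Two facts overcome it. First, a displaced request is actually lost only with probability about $1/e$, since otherwise another channel serves it. Second, in the plane, the number of displacement chains of length $r$ that end at a given request grows at an exponential rate of at most $5/2$. Since $5/2<e$, the exchanges are profitable on a constant fraction of the total value.

The gain we prove is $10^{-35}$, and the degree of the polynomial running time is enormous. The theorem therefore shows that $1-1/e$ is not the approximation threshold, but it does not give a practical auction. We also prove the ratio $0.64$ for markets without spatial reuse, and the deterministic ratio $1-\varepsilon$ for markets with boundedly many local channels of comparable radii. The latter class contains the markets simulated in~\cite{sun}.

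Section~\ref{sec:prelim} describes the model and states the main theorem. Section~\ref{sec:framework} reduces mechanism design to rounding, and Section~\ref{sec:round} gives the rounding algorithm. Section~\ref{sec:special} treats the two restricted markets. Section~\ref{sec:review} reviews related work, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Spectrum Auction Model}
There are $m$ channels and $n$ buyers, each with one request. Channel $j$ has an interference radius $R_j>0$ and a license area. Request $i$ has a location $L_i$ in the plane, a nonempty interval $I_i=[a_i,d_i)$, and a value $v_i\ge0$. It is \emph{active} at the times in $I_i$. It is \emph{eligible} for channel $j$ if $L_i$ lies in the license area of $j$. Eligibility is given as a matrix, and the numerical data are rational.

Requests $i$ and $k$ are \emph{neighbors} on channel $j$ if $|L_i-L_k|<2R_j$ and $I_i\cap I_k\neq\emptyset$. In particular, each request is its own neighbor. A \emph{configuration} of $j$ is a set of eligible requests in which no two distinct requests are neighbors. An \emph{allocation} gives each channel a configuration, and its \emph{winners} are the requests in their union. A request that occurs on several channels is counted once and served on one of them.

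For weights $w\ge0$, write $w(X)=\sum_{i\in X}w_i$. The weight of an allocation is the weight of its winners, and $\OPT(w)$ is the maximum such weight.

This is the Point model of~\cite{sun}. We do not treat their Area model: with unrestricted areas it contains maximum independent set in arbitrary graphs, and so has no constant ratio unless $\mathrm{P}=\mathrm{NP}$.

\subsection{Problem Formulation}
Locations are public. Buyer $i$ reports a bid $b_i$ and an interval $\hat I_i$. If it wins, it receives a channel during $\hat I_i$. This is worth $v_i$ if $\hat I_i\supseteq I_i$, and nothing otherwise. Losers pay nothing. A mechanism is \emph{truthful in expectation} if reporting $(v_i,I_i)$ maximizes the buyer's expected value minus payment, whatever the others report. This covers both value-truthfulness and time-truthfulness as defined in~\cite{sun}. Drawing from an explicitly listed rational distribution counts as one step.

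\emph{\textbf{Social efficiency.}} Our benchmark is $\OPT(v)$. It is at least the optimum of the program IP(1) of~\cite{sun}, and it can be larger, because IP(1) imposes its interference constraint around losing requests too. For example, take one channel of radius $R$ and six simultaneous requests of value $1$. Put five at the vertices of a regular pentagon of circumradius $1.8R$, and one at the center. The five outer requests form a configuration. Yet the constraint of the center limits IP(1) and its relaxation to value $1$.

\emph{\textbf{Revenue.}} Here intervals are public, and values are independent with known distributions $F_i$ and densities $f_i$. We assume regularity: $\phi_i(b)=b-(1-F_i(b))/f_i(b)$ is nondecreasing. For this objective we use the real-arithmetic model, with unit cost for evaluating $\phi_i$ or drawing a uniform number.

We use Myerson's theorem~\cite{myerson} in the following form. Suppose that the winning probability $q_i(b_i)$ is nondecreasing and that the expected payment is $b_iq_i(b_i)-\int_0^{b_i}q_i(u)\,du$. Then the mechanism is truthful in expectation, with expected revenue $\E\sum_i\phi_i(v_i)q_i$. No truthful, individually rational mechanism earns more than $\E\,\OPT(\phi^+)$, where $\phi^+_i=\max(\phi_i(v_i),0)$.

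\begin{theorem}\label{thm:main}
In the Point model, with any number of channels, any radii and any license areas, there is a polynomial-time mechanism that is truthful in expectation, charges each winner between $0$ and its bid, and has expected social efficiency at least
\[
(1-1/e+10^{-35})\,\OPT(v).
\]
Under the revenue assumptions above, a variant obtains the same fraction of the optimal expected revenue.
\end{theorem}

\section{A Strategyproof Auction Framework}\label{sec:framework}
This section assembles known tools: shifting~\cite{hm,aks}, the configuration LP~\cite{fgms}, and convex decomposition~\cite{cv,ls}.

A \emph{bin} $B$ is a channel together with a set of requests eligible for it. Its configurations are the configurations of the channel inside that set. A \emph{bin system} is a family of bins in which requests in distinct bins of the same channel $j$ are at distance at least $2R_j$. Thus any choice of one configuration per bin yields an allocation. The system has \emph{width} $K\ge1$ if no configuration of a bin has more than $K$ requests active at one time. The \emph{trivial} system has one bin per channel, containing all eligible requests.

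Let $\kappa\ge2$ be an integer and let $\sigma\in\{0,\dots,\kappa-1\}$. The \emph{$(\kappa,\sigma)$-cut} of a system is defined as follows. From each bin of channel $j$, delete every request whose location has a coordinate $z$ with $\lfloor z/(2R_j)\rfloor\equiv\sigma\pmod\kappa$. The remaining locations lie in squares of side $2R_j(\kappa-1)$, separated by strips of width $2R_j$. Make one new bin for each nonempty square.

\begin{lemma}\label{lem:cut}
The cut is a bin system of width $2\kappa^2$. Each request is deleted from a given bin for at most two values of $\sigma$.
\end{lemma}
\begin{pf}
The strips give the required separation. The open disks of radius $R_j$ around simultaneously active requests of a configuration are disjoint and lie in a square of side $2R_j\kappa$. There are at most $4\kappa^2/\pi$ of them. Each coordinate causes deletion for one value of $\sigma$.
\end{pf}

A \emph{fractional allocation} gives each bin $B$ a distribution $\mu_B$ on its configurations, such that
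\[
x_{iB}:=\Pr_{S\sim\mu_B}[i\in S]\quad\text{satisfies}\quad x_i:=\sum_Bx_{iB}\le1 .
\]
Its value is $W=\sum_iw_ix_i$. Distributions are always listed explicitly. By \emph{the LP} we mean the problem of maximizing $W$.

\begin{lemma}\label{lem:lp}
For systems of fixed width $K$, the LP can be solved exactly in polynomial time.
\end{lemma}
\begin{pf}
The interval endpoints divide time into at most $2n$ relevant slices. For each bin, build a layered graph with one layer per slice. The nodes of a layer are the configurations consisting of requests active in that slice. There are at most $(n+1)^K$ of them. Join nodes of consecutive layers when they agree on the requests active in both slices.

Paths through all layers correspond exactly to configurations. So we may represent $\mu_B$ by a unit flow, in which $x_{iB}$ is the flow through the nodes containing $i$ in the first slice of $I_i$. This is a linear program of polynomial size. Path decomposition recovers the distributions.
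\end{pf}

An \emph{$\alpha$-rounding algorithm} takes a fractional allocation and rational weights $w\ge0$, and returns an allocation of weight at least $\alpha W$.

\begin{lemma}[\cite{cv,ls}]\label{lem:lottery}
Let $\alpha$ be rational. In polynomial time, using calls to an $\alpha$-rounding algorithm, a fractional allocation can be converted into a lottery over allocations in which each request $i$ wins with probability exactly $\alpha x_i$.
\end{lemma}
\begin{pf}
Consider the following constraints on $(w,z)$: $w\ge0$; $\alpha\,w\cdot x\ge z+1$; and $w(X)\le z$ for every set $X$ of winners of an allocation. Whenever the first two hold, the rounding algorithm finds a violated constraint of the third kind. The ellipsoid method therefore finds polynomially many sets $X$ that already make the system infeasible.

By scaling, for every $w\ge0$ one of these sets has $w(X)\ge\alpha\,w\cdot x$. By the minimax theorem, a convex combination of their incidence vectors dominates $\alpha x$, and linear programming finds it. To obtain equality, remove each request in turn from part of the lottery. Each request splits at most one outcome in two.
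\end{pf}

\begin{algorithm}
\caption{Auction framework with parameters $\alpha,\kappa$}\label{alg:frame}
\begin{algorithmic}[1]
\STATE Draw $\sigma$ uniformly and take the $(\kappa,\sigma)$-cut of the trivial bin system.
\STATE Solve the LP for the reported intervals and $w=b$, obtaining $x$. Let $V_{-i}$ be its optimum without request $i$.
\STATE Draw an allocation from the lottery of Lemma~\ref{lem:lottery}.
\STATE Charge winner $i$ the price $p_i=(V_{-i}-\sum_{k\ne i}b_kx_k)/x_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:frame}
Fix $\kappa$ and a rational $\alpha$, and suppose that a polynomial-time $\alpha$-rounding algorithm exists. Then Algorithm~\ref{alg:frame} runs in polynomial time, is truthful in expectation, has $0\le p_i\le b_i$, and has efficiency ratio $\alpha(1-2/\kappa)$. Under the revenue assumptions, a variant has the same ratio for revenue.
\end{theorem}
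\begin{pf}
The running time follows from Lemmas~\ref{lem:cut}--\ref{lem:lottery}. Each winner of an optimal allocation survives the cut on its channel with probability at least $1-2/\kappa$. This gives the ratio. The bounds on $p_i$ follow from
\[
\sum_{k\ne i}b_kx_k\le V_{-i}\le\sum_kb_kx_k .
\]

Fix $\sigma$ and the other reports. The requests in each bin do not depend on any report. If $\hat I_i\not\supseteq I_i$, buyer $i$ has utility at most $0$. Otherwise its expected utility is
\[
\alpha\Big(v_ix_i+\sum_{k\ne i}b_kx_k-V_{-i}\Big),
\]
also when $x_i=0$. Shrinking $\hat I_i$ to $I_i$ preserves all configurations, so $x$ is feasible for the LP of the truthful report. That LP maximizes the displayed expression, and the maximum is nonnegative. Hence truthful reporting is optimal.

For revenue, omit the requests with $\phi_i(b_i)\le0$ and use $w_i=\phi_i(b_i)$ for the others. Compute an optimal vertex by a fixed deterministic algorithm. The constraint matrix has entries $0,\pm1$, so strongly polynomial time suffices~\cite{tardos}. Adding the optimality inequalities for two values of $w_i$ shows that $x_i(b_i)$ is nondecreasing. Set $x_i(u)=0$ below the support of $F_i$. As in~\cite{aptt}, draw $u$ uniformly from $[0,b_i]$ and charge a winner $b_i(1-x_i(u)/x_i(b_i))$. The expected payment is Myerson's, so the expected revenue is at least $\alpha(1-2/\kappa)\,\E\,\OPT(\phi^+)$.
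\end{pf}

\section{Allocation Mechanism with Approximation Ratio Above $1-1/e$}\label{sec:round}
We first show that a constant loss is unavoidable. We then construct a rounding algorithm with $\alpha>1-1/e$.

\subsection{The Optimal Channel Allocation}
\begin{theorem}\label{thm:hard}
Unless $\mathrm{P}=\mathrm{NP}$, social efficiency has no polynomial-time approximation scheme, even with unit values and either (i) equal radii or (ii) two channels.
\end{theorem}
\begin{pf}
Let $G=(V,E)$ be a cubic graph with independence number $\iota\ge|V|/4$. Computing $\iota$ is APX-hard~\cite{ak}. Give the edges pairwise disjoint time slots, and call a request \emph{long} if it spans all slots.

(i) Use one channel per vertex, and place all requests at distinct points within interference range of each other. Each vertex has a long request, eligible only for its own channel. Each edge has a request in its slot, eligible for the channels of its two ends. If the winning long requests form the set $Z\subseteq V$, the best total is $|E|+|Z|$ minus the number of edges inside $Z$. Hence $\OPT=|E|+\iota$.

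(ii) Give each vertex its own location, holding one long request and three short ones in the slots of its edges. All requests are eligible for both channels. Different locations never interfere on channel 1 and always interfere on channel 2. If channel 2 serves a long request, the total is at most $3|V|+1$. Otherwise, a vertex has four winners only if channel 2 serves its three short requests. Such vertices form an independent set. Conversely, any independent set can be served in this way while all other vertices have three winners on channel 1. Hence $\OPT=3|V|+\iota$.

In both cases an approximation scheme for $\OPT$ would give one for $\iota$.
\end{pf}

\subsection{Approximation Methods}
Fix a fractional allocation and weights $w\ge0$, with value $W$.

\subsubsection{Independent Rounding}
Independent sampling already gains on large marginals. For $\eta>0$, let $W_{>\eta}$ be the sum of $w_ix_{iB}$ over the pairs with $x_{iB}>\eta$.

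\begin{lemma}\label{lem:ind}
If each bin independently draws a configuration from $\mu_B$, the expected weight is at least $(1-1/e)W+\eta W_{>\eta}/10$.
\end{lemma}
\begin{pf}
Put $s_i=\sum_Bx_{iB}^2\le1$. Since $1-u\le e^{-u-u^2/2}$ on $[0,1]$, request $i$ wins with probability at least
\[
1-e^{-x_i-s_i/2}=(1-e^{-x_i})+e^{-x_i}(1-e^{-s_i/2}).
\]
By $1-e^{-u}\ge(1-1/e)u$ on $[0,1]$, this is at least $(1-1/e)x_i+s_i/10$. Finally, $\sum_iw_is_i\ge\eta W_{>\eta}$.
\end{pf}

\subsubsection{Exchanges Between Two Configurations}
Consider one channel, of radius $R$. We use two packing facts about a set of points with pairwise distances at least $2R$.
\begin{itemize}
\item[(P1)] At most five of them lie at distance less than $2R$ from a given point. If one coincides with that point, it is the only one. Otherwise any two subtend an angle greater than $60^\circ$ there.
\item[(P2)] At most $(2r+1)^2$ of them lie within distance $2Rr$ of a given point, by comparing areas.
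\end{itemize}

A neighbor $k$ of $i$ is \emph{inner} if $a_i<a_k$ and $d_k<d_i$, and \emph{outer} otherwise. An outer neighbor is active in the first or the last time slice of $I_i$. By (P1), a configuration $S$ contains at most ten outer neighbors of $i$. It may contain any number of inner neighbors, and we denote their set by $\In(i,S)$. Define the \emph{surplus}
\[
g(i,S)=\max\{0,\;w_i-0.38\,w(\In(i,S))\}.
\]
It measures the profit from inserting $i$ into $S$ when the outer neighbors are out of the way and each inner neighbor is needed with probability $0.38$.

\begin{lemma}\label{lem:surplus}
Any two configurations $S,T$ of a channel satisfy
\[
\sum_{i\in T}g(i,S)+\sum_{i\in S}g(i,T)\ge\frac{w(S)+w(T)}{500}.
\]
\end{lemma}
\begin{pf}
Form a directed graph on the disjoint union of $S$ and $T$, with an arc from each vertex to each of its inner neighbors on the other side. Intervals shrink along arcs, so the graph is acyclic. Let $g_v$ be the surplus of $v$ against the other side. Then $w_v\le g_v+0.38\sum_{v\to u}w_u$. Iterating and summing over $v$ gives
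\[
w(S)+w(T)\le\sum_kg_k\sum_{P\text{ ending at }k}0.38^{|P|}.
\]
Here $P$ ranges over directed paths, including those of length $|P|=0$. It suffices to bound each inner sum by $500$.

Fix $k$, and let $V$ be the set of vertices from which $k$ is reachable, including $k$. All of them are active at time $a_k$. So the vertices of $V$ on either side have pairwise distances at least $2R$. By (P1), each vertex meets at most five arcs inside $V$, counting both directions.

Put $\beta=0.395$. For $v\in V$, let $z_v$ be the sum of $\beta^{|P|}$ over the paths from $v$ to $k$. Then $z_k=1$, and no arc leads from $k$ into $V$. For $v\ne k$ we have $z_v=\beta\sum_{v\to u}z_u$, where arcs are taken inside $V$. Using $z_vz_u\le(z_v^2+z_u^2)/2$, we get
\[
\sum_vz_v^2=1+\beta\sum_{v\to u}z_vz_u\le1+\frac{5\beta}{2}\sum_vz_v^2 .
\]
Hence $\sum_vz_v^2\le80$.

Let $r(v)$ be the length of a shortest path from $v$ to $k$. By (P2), at most $2(2r+1)^2$ vertices have $r(v)\le r$. With $\theta=0.93\ge(0.38/\beta)^2$, it follows that
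\begin{align*}
\sum_v\theta^{r(v)}&\le2(1-\theta)\sum_{r\ge0}(2r+1)^2\theta^r\\
&=\frac{2(1+6\theta+\theta^2)}{(1-\theta)^2}<3040 .
\end{align*}
By the Cauchy--Schwarz inequality, the inner sum is at most
\[
\sum_v(0.38/\beta)^{r(v)}z_v\le\sqrt{3040\cdot80}<500 .
\]
\end{pf}

\subsubsection{Randomized Rounding}
To use the surplus, all outer neighbors of a request must be served elsewhere. The next lemma shows that this has constant probability, and that conditioning on it hardly harms the inner neighbors.

\begin{lemma}\label{lem:poisson}
Let $X$ be the union of finitely many independent random sets $X_l$. Let $J$ be a set of at most $11$ elements. Suppose that every $k\in J$ satisfies $\Pr[k\in X_l]\le10^{-9}$ for all $l$, and
\[
0.969\le\sum_l\Pr[k\in X_l]\le1 .
\]
Then every $O\subseteq J$ with $|O|\le10$ has $\Pr[O\subseteq X]\ge0.0084$. Moreover, $\Pr[k\notin X\mid O\subseteq X]\le0.38$ for $k\in J\setminus O$.
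\end{lemma}
\begin{pf}
Intersect all sets with $J$. Replace each $X_l$ by the union of a Poisson$(1)$ number of independent copies, and let $Y$ be the union over $l$.

Put $q_l=\Pr[X_l\ne\emptyset]$. Then $q_l\le11\cdot10^{-9}$ and $\sum_lq_l\le11$. The number of nonempty copies of $X_l$ is Poisson$(q_l)$. As in~\cite{lecam}, it can be coupled with a Bernoulli$(q_l)$ variable so that they differ with probability at most $q_l^2$. So $X$ and $Y$ are at total variation distance at most $\xi=121\cdot10^{-9}$.

We have $\Pr[k\notin Y]\le e^{-0.969}<0.3795$. For the nonempty sets $A\subseteq J$, the numbers of copies equal to $A$ are independent Poisson variables, and $Y$ increases with each of them. Harris's inequality~\cite{harris} says that increasing events of independent variables are positively correlated. Therefore
\[
\pi:=\Pr[O\subseteq X]\ge0.6205^{10}-\xi\ge0.0084,
\]
and
\[
\Pr[O\subseteq X,\ k\notin X]\le0.3795(\pi+\xi)+\xi\le0.38\,\pi .
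\]
\end{pf}

For the rest of this part, assume that the system has width $K$ and that
\begin{equation}\label{eq:thin}
x_{iB}\le\eta\ \text{ for all }i,B,\qquad K\eta\le2\cdot10^{-10}.
\end{equation}
Call a request \emph{saturated} if $x_i\ge0.98$. For a set $S$, let $\bar S$ be its saturated part.

Neighbors on one channel may be served together on a channel of smaller radius, which correlates their fates. To control this, put
\[
h_{ik}=\sum_B\Pr_{S\sim\mu_B}[i\in S\text{ and }k\in S],
\]
and call $i$ and $k$ \emph{tied} if $h_{ik}>10^{-3}$. The relation is symmetric, and every saturated request is tied to itself.

For a fixed request $i$ and time $t$, the sum of $h_{ik}$ over the requests $k$ active at $t$ is at most $Kx_i\le K$. So at most $1000K$ of them are tied to $i$. By~\eqref{eq:thin}, every bin $B$ satisfies
\begin{equation}\label{eq:ties}
\E_{S\sim\mu_B}\big|\{k\in S: k\text{ active at }t,\text{ tied to }i\}\big|\le\zeta,
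\end{equation}
where $\zeta=2\cdot10^{-7}$.

\begin{algorithm}
\caption{Rounding with exchanges}\label{alg:round}
\begin{algorithmic}[1]
\STATE Each bin $B$ draws $S_B,T_B\sim\mu_B$. It is \emph{late} with probability $0.01$ and \emph{early} otherwise. All choices are independent.
\STATE Each early bin takes $S_B$. Let $C$ be the union of these sets.
\STATE Each late bin takes $\bar S_B\setminus C$.
\STATE Each late bin $B$ \emph{inserts} every $i\in\bar T_B$ such that:\\
(a) $g(i,\bar S_B)>0$, and no outer neighbor of $i$ in $\bar S_B$ is tied to $i$;\\
(b) for every $B'\ne B$, we have $i\notin S_{B'}$, and also $i\notin T_{B'}$ if $B'$ is late;\\
(c) all outer neighbors of $i$ in $\bar S_B$ belong to $C$.
\STATE For each request $i$ that it inserts, $B$ drops $\In(i,\bar S_B)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:round} returns an allocation. The requests inserted by $B$ all lie in the configuration $T_B$. Each of their neighbors in $\bar S_B$ either belongs to $C$, and so was not taken by $B$, or is dropped.

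Let $U$ be the union of $C$ and the sets $\bar S_B$ of the late bins. If $B$ inserts $i$, then $i\notin S_B$ by (a), since otherwise $i$ would be its own tied outer neighbor. By (b), $i$ then lies outside $U$ and is inserted by no other bin. So the weight of the allocation is at least
\begin{equation}\label{eq:phi}
\Phi=w(U)+\sum_{B\text{ inserts }i}\big(w_i-w(\In(i,\bar S_B)\setminus C)\big).
\end{equation}

\begin{theorem}\label{thm:thin}
Under~\eqref{eq:thin}, $\E\Phi\ge(1-1/e+5\cdot10^{-8})W$.
\end{theorem}
\begin{pf}
A saturated request lies in $U$ with probability at least $1-e^{-x_i}\ge(1-1/e)x_i$. An unsaturated request lies in $U$ with probability at least
\[
1-e^{-0.99x_i}\ge\frac{1-e^{-0.9702}}{0.98}\,x_i\ge0.633\,x_i ,
\]
which already meets the claimed ratio. Let $W_B=\E\,w(\bar S_B)$. It remains to show that the terms of each bin $B$ in the sum in~\eqref{eq:phi} have total expectation at least $5\cdot10^{-8}W_B$.

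\emph{One insertion.} Condition on $B$ being late and on $S_B,T_B$. Let $i\in\bar T_B$ satisfy (a). Condition (b) is an event $F=\bigcap_{B'\ne B}F_{B'}$, where $F_{B'}$ depends only on the choices of $B'$. Hence
\[
\Pr[F]\ge\prod_{B'\ne B}(1-1.01x_{iB'})\ge e^{-1.02}>0.36,
\]
and the other bins remain independent given $F$.

For $B'\ne B$, let $X_{B'}$ be $S_{B'}$ if $B'$ is early, and empty otherwise. The union of these sets is $C$. We have
\[
\Pr[k\in X_{B'}\mid F]=\frac{0.99\,\Pr[k\in S_{B'},\ i\notin S_{B'}]}{\Pr[F_{B'}]} .
\]
This is at most $x_{kB'}$, because $\Pr[F_{B'}]\ge0.99$. If $k$ is saturated and not tied to $i$, its sum over $B'\ne B$ is at least
\[
0.99\,(x_k-x_{kB}-h_{ik})\ge0.99\,(0.979-\eta)\ge0.969 .
\]

Let $O$ be the set of outer neighbors of $i$ in $\bar S_B$. By (a), Lemma~\ref{lem:poisson} applies, given $F$, with $J=O$. It also applies with $J=O\cup\{k\}$ for each $k\in\In(i,\bar S_B)$ not tied to $i$. So $i$ is inserted with probability at least $0.36\cdot0.0084>0.003$. Given that it is inserted, each such $k$ lies outside $C$ with probability at most $0.38$.

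Let $D_i$ be the set of requests in $\In(i,\bar S_B)$ that are tied to $i$. We charge their full weight. Since $g(i,\bar S_B)>0$, the term of $(i,B)$ in~\eqref{eq:phi} has conditional expectation at least $0.003\,g(i,\bar S_B)-w(D_i)$.

If (a) fails, the term is zero. Let $\chi_i$ indicate that $i$ has a tied outer neighbor in $\bar S_B$. Then, for every $i\in\bar T_B$, the conditional expectation is at least
\begin{equation}\label{eq:term}
0.003\,g(i,\bar S_B)-0.003\,w_i\chi_i-w(D_i).
\end{equation}

\emph{Summing over $i$.} We sum~\eqref{eq:term} over $i\in\bar T_B$ and average over $S_B,T_B$. These two sets are independent and identically distributed, so Lemma~\ref{lem:surplus} gives
\[
\E\sum_{i\in\bar T_B}g(i,\bar S_B)\ge W_B/500 .
\]
For the second term, fix $T_B$ and apply~\eqref{eq:ties} to $S_B$ in the first and last slices of $I_i$. This gives $\E\sum_iw_i\chi_i\le2\zeta W_B$.

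For the third term, fix $S_B$ and $k\in\bar S_B$. If $k\in D_i$, then $i$ is tied to $k$ and is active at $a_k$. By~\eqref{eq:ties}, the expected number of such $i\in T_B$ is at most $\zeta$. Hence $\E\sum_iw(D_i)\le\zeta W_B$.

Given that $B$ is late, its expected contribution is therefore at least $(6\cdot10^{-6}-1.006\,\zeta)W_B\ge5\cdot10^{-6}W_B$. Multiplying by the probability $0.01$ of being late completes the proof.
\end{pf}

\subsubsection{Deterministic Methods}
We now remove both assumption~\eqref{eq:thin} and the randomness.

\begin{theorem}\label{thm:det}
There is a deterministic polynomial-time $(1-1/e+2\cdot10^{-35})$-rounding algorithm for every bin system in the Point model.
\end{theorem}
\begin{pf}
Put $\eta=10^{-26}$. There are two cases.

Case 1: $W_{>\eta}\ge2\cdot10^{-8}W$. Lemma~\ref{lem:ind} gives the claimed weight in expectation.

Case 2: $W_{>\eta}<2\cdot10^{-8}W$. Delete $i$ from $B$ whenever $x_{iB}>\eta$. Then take a $(10^8,\sigma)$-cut. Give each new bin the distribution of the restriction to it of a sample from its original bin. This is a fractional allocation in which all surviving marginals are unchanged. By Lemma~\ref{lem:cut}, the best $\sigma$ loses at most $2\cdot10^{-8}W$, and the new system has width $K=2\cdot10^{16}$. So~\eqref{eq:thin} holds, and Theorem~\ref{thm:thin} gives
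\begin{align*}
\E\Phi&\ge(1-1/e+5\cdot10^{-8})(1-4\cdot10^{-8})W\\
&\ge(1-1/e+2\cdot10^{-8})W .
\end{align*}

In either case, fix the random choices one bin at a time, without decreasing the conditional expectation. Each bin has polynomially many outcomes. So it suffices to compute the expectation under any product distribution on these outcomes. For Case 1, and for the term $w(U)$, the probability that a request is missed is a product over bins.

For the other terms of $\Phi$, keep the saturated requests and the ties as originally defined. Enumerate $i$, $B$ and the outcome of $B$. We then need the probabilities of $F\cap\{O\subseteq C\}$ and $F\cap\{O\subseteq C,\ k\notin C\}$. By inclusion--exclusion over $O$, each is a signed sum of at most $2^{10}$ probabilities of the form $\Pr[F\text{ and }Q\cap C=\emptyset]$. Each of these is a product over bins.
\end{pf}

\subsubsection{Truthful in Expectation}
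We can now prove Theorem~\ref{thm:main}. Fix a rational $\alpha$ with
\[
1.5\cdot10^{-35}\le\alpha-(1-1/e)\le2\cdot10^{-35},
\]
and let $\kappa=10^{36}$. Theorem~\ref{thm:det} supplies an $\alpha$-rounding algorithm. Since $\alpha(1-2/\kappa)\ge1-1/e+10^{-35}$, Theorem~\ref{thm:frame} gives both the efficiency claim and the revenue claim.\hfill$\blacksquare$

\section{Larger Ratios in Restricted Markets}\label{sec:special}
\subsection{Temporal Reuse Only}
\begin{theorem}\label{thm:time}
Suppose that $|L_i-L_k|<2R_j$ for all $i,k,j$. For any number of channels and any license areas, there is a mechanism that is truthful in expectation, runs in expected polynomial time, and has expected efficiency at least $0.64\,\OPT(v)$.
\end{theorem}
\begin{pf}
The trivial system has width $1$, so we run Algorithm~\ref{alg:frame} without the cut and identify bins with channels. It suffices to give a $0.64$-rounding algorithm with expected polynomial running time.

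Each channel $j$ independently draws $S_j,T_j\sim\mu_j$ and a uniform rank $\tau_j\in[0,1]$. Put $s_i=\sum_jx_{ij}^2$. We use the bounds $e^{-u}(1-u^2)\le1-u\le e^{-u}$ on $[0,1]$. A request can win in three mutually exclusive ways.

\emph{Keeping.} This step is the contention rule of Lee and Singla~\cite{leesingla}. Channel $j$ marks each $k\in S_j$ independently with probability $e^{-\tau_jx_{kj}}$. It \emph{keeps} $k$ if it has the lowest rank among the channels that mark $k$, and a further coin of bias $e^{-\tau_j(1-x_k)}$ succeeds.

Let $M_l$ be the event that $\tau_l<t$ and $l$ marks $k$. It has probability $1-e^{-tx_{kl}}$. So, given $\tau_j=t$ and $k\in S_j$, channel $j$ keeps $k$ with probability $e^{-t}$. In total, $k$ is kept with probability $(1-1/e)x_k$.

\emph{Rescuing.} A channel with $\tau_j\le0.8$ also takes every unmarked $i\in S_j$ that lies in no other $S_l$. Since $1-e^{-tu}\ge tue^{-u}$ for $t\in[0,1]$ and $u\ge0$, request $i$ is rescued with probability at least
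\[
\frac{0.32}{e}\sum_jx_{ij}^2(1-s_i+x_{ij}^2)\ge\frac{0.32}{e}(s_i-s_i^2+s_i^3).
\]
Here we used $\sum_jx_{ij}^4\ge s_i^3$, which follows from H\"older's inequality and $x_i\le1$. The last expression is at least $0.24s_i/e\ge0.088s_i$.

\emph{Inserting.} Order the requests by start time, breaking ties by index. The \emph{parent} of $i$ in a configuration is the member that precedes and overlaps $i$. There is at most one.

For a channel with $t=\tau_j>0.8$ and a request $i\in T_j\setminus S_j$, let $F$ be the following event: $i$ lies in no $S_l$; it lies in no $T_l$ with $\tau_l>t$; and a coin of bias $e^{-(2-t)(1-x_i+x_{ij})}$ succeeds. Channel $j$ inserts $i$ if $F$ holds and $j$ does not keep a parent of $i$ in $S_j$. It then drops every kept request whose parent in $T_j$ it inserted. This removes all conflicts.

Condition on $\tau_j,S_j,T_j$. Each channel $l\ne j$ contributes the factor $(1-x_{il})(1-(1-t)x_{il})$ to $\Pr[F]$. Hence
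\[
e^{t-2}(1-1.04s_i)\le\Pr[F]\le e^{t-2}.
\]
Suppose that $k\in S_j$ overlaps $i$. No configuration contains both, so $M_l$ implies the condition that $F$ places on channel $l$. Conditioning on $F$ leaves the channels independent and can only raise $\Pr[M_l]$. Thus $j$ keeps $k$ with probability at most $e^{-t}$ given $F$.

It follows that $k$ is kept and then dropped with probability at most $0.2e^{-2}x_k\le0.0271x_k$. Also $\int_{0.8}^1(1-e^{-t})e^{t-2}dt>0.0396$, so $i$ is inserted with probability at least
\[
0.0396\,(x_i-s_i)(1-1.04s_i)\ge0.0396x_i-0.081s_i .
\]
Adding the three ways of winning and subtracting the drops, each request $i$ wins with probability at least $0.6446x_i$.

Finally, if a request with $x_i>0$ has $w_i\ge W$, serve it alone. Otherwise every outcome has weight at most $nW$. Simulate the experiment with finite precision, to total variation error $10^{-4}/n$. The expected weight remains at least $0.644W$, so a trial reaches $0.64W$ with probability at least $0.004/n$. Repeat until one does.
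\end{pf}

\subsection{Few Local Channels}
\begin{theorem}\label{thm:ptas}
Fix $\Delta,\rho\ge1$ and $\varepsilon\in(0,1)$. Suppose that $R:=\max_jR_j\le\rho\min_jR_j$, and that every square of side $2R$ meets the license areas of at most $\Delta$ channels. Then there is a deterministic polynomial-time mechanism, truthful in value and time, with efficiency at least $(1-\varepsilon)\OPT(v)$.
\end{theorem}
\begin{pf}
Let $\kappa=\lceil2/\varepsilon\rceil$, and cut all channels along the same strips, using $R$ in place of $R_j$. Different squares now share neither requests nor conflicts. At most $\kappa^2\Delta$ channels are available in a square. Each of them serves at most $2\kappa^2\rho^2$ requests there at one time.

For each square, build the layered graph of Lemma~\ref{lem:lp}, taking as nodes the feasible assignments of active requests to channels. It has polynomial size, and a longest path gives an optimal allocation for the square. Return the best allocation over all $\sigma$. Averaging over $\sigma$ gives the ratio $1-2/\kappa$.

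This rule maximizes the total bid exactly, among the allocations whose winners avoid the strips of some $\sigma$. The strips do not depend on reports. Let $V_{-i}$ be the same maximum without $i$, and charge the prices of Algorithm~\ref{alg:frame}. The truthfulness argument of Theorem~\ref{thm:frame} applies with $\alpha=1$ and integral $x$.
\end{pf}

The hard instances of Theorem~\ref{thm:hard} have $\rho=1$ in case (i) and $\Delta=2$ in case (ii). So neither hypothesis can be removed unless $\mathrm{P}=\mathrm{NP}$.

\section{Literature Reviews}\label{sec:review}
Zhou et al.~\cite{zhou} designed truthful spectrum auctions with spatial reuse. Xu et al.~\cite{xu} gave approximation algorithms and schemes for requests that specify regions and time intervals. Hoefer, Kesselheim and V\"ocking~\cite{hkv} applied the Lavi--Swamy method to spectrum auctions with more general valuations and interference, at weaker ratios. The model and the objectives studied here are those of Sun et al.~\cite{sun}.

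The allocation problem is a separable assignment problem in the sense of Fleischer et al.~\cite{fgms}. Bhatia et al.~\cite{bhatia} obtained $1-1/e$ for fixed intervals with machine eligibility, which is the setting of Theorem~\ref{thm:time}. Chekuri and Gamzu~\cite{cg} showed that filling bins greedily gives a deterministic truthful mechanism, with ratio $1/2$ when single bins can be optimized exactly.

The closest work in technique is that of Feige and Vondr\'ak~\cite{fv}, who passed $1-1/e$ for generalized assignment and for submodular welfare with demand queries. We take from them the second sample, the division of bins into two groups, and the separate treatment of large marginals. Wu and Liu~\cite{wl} recently obtained $0.64443$ for submodular welfare. These results do not cover our problem, because a channel is not a knapsack and its value function is not submodular. For instance, take a long request containing two disjoint short ones, all of value $1$. Adding one short request to the long one gains nothing, while adding the second gains $1$. What is new in our main argument is the exchange inequality of Lemma~\ref{lem:surplus} and its use in Theorem~\ref{thm:thin}, where correlations between channels of different radii have to be controlled.

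Shifting is due to Hochbaum and Maass~\cite{hm}. Agarwal, van Kreveld and Suri~\cite{aks} combined it with a sweep for rectangles of equal height. Theorem~\ref{thm:ptas} is a direct application of these ideas with VCG prices.

\section{Conclusion}\label{sec:conclusion}
We have shown that polynomial-time auctions that are truthful in expectation can exceed $1-1/e$ in the Point model, with no restriction on the channels, and that no approximation scheme exists there unless $\mathrm{P}=\mathrm{NP}$.

Three questions remain open. The first is to obtain a numerically significant gain, with a practical running time, in the unrestricted Point model. The second is whether a deterministic truthful mechanism can reach $1-1/e$ against the true optimum in that model. The third is whether $1-1/e$ can be exceeded in three dimensions, where the packing number in (P1) is larger than $2e$ and the proof of Lemma~\ref{lem:surplus} fails.

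\end{document}
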